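\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{hypo}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wu}{\widehat u}
\newcommand{\wxi}{\widehat\xi}
\newcommand{\wla}{\widehat\lambda}
\newcommand{\wtau}{\widehat\tau}
\newcommand{\wS}{\widehat S}
\newcommand{\wx}{\widehat x}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ep}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Strong Local Optimality for\\
Regular Bang-Zero-Bang Extremals\\ with Coercive Second Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-input control-affine problems with fixed time and endpoints,
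whose running cost is the absolute value of the control multiplied by that of a
smooth weight. Chittaro and Poggiolini proved that a normal, regular
bang-zero-bang extremal is a strict strong-local minimizer if the second
variation in the switching times is coercive and the weight vanishes only
transversally and away from the switching points. We give a short,
self-contained proof of their theorem, based on an exact formula for the cost
and on Taylor's formula. The same proof gives quadratic growth of the cost in the
$L^1$ distance between controls. In place of transversality, it only needs the
zeros of the weight along the bang arcs to form a null set of times.

\medskip\noindent
\textbf{Keywords} Optimal control, second variation, sparse control, quadratic growth

\noindent
\textbf{Mathematics Subject Classification} 49K15, 49K30
\end{abstract}

\section{Introduction}

Costs of the form $\int|u\,\psi(\xi)|\,dt$ measure fuel consumption or absolute
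work, and they arise in space mechanics, robotics and the study of human movement
\cite{CCC,VM,Berret}. Their extremals may contain \emph{zero control arcs}, on
which the control is switched off. For concatenations of a bang arc, a zero
control arc and a second bang arc, Chittaro and Poggiolini \cite[Theorem~4.1]{CP}
showed that strict strong-local optimality follows from the normal Pontryagin
Maximum Principle, some regularity conditions, and the coerciveness of a
finite-dimensional second variation. The aim of this paper is to give an
elementary proof of that theorem.

The proof in \cite{CP} uses the Hamiltonian method of \cite{ASZ}. It constructs
the maximized Hamiltonian flow across the switching surfaces and across
$\{\psi=0\}$, computes the second variation of an extended problem, and puts it
in symplectic form. It then inverts the projected flow by Clarke's theorem and
integrates the Poincar\'e--Cartan form. Strictness takes a further argument.
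Fields of extremals also underlie the related results of \cite{CCC,CP20} and the
recent theory of piecewise regular extremals of Agrachev and Motta \cite{AM}.

We use none of these constructions. Our argument rests on two observations.
First, we can replace $|\psi|$ by its minorant $s(t)\psi$, where $s(t)$ is the
sign of $\psi$ along the reference trajectory. This makes the cost smooth in the
state. It does not change the second variation, because a critical variation of
the switching times leaves both bang arcs in place to first order. Second, the
integrated defect $E$ in the maximum condition bounds every error made in
concentrating a control variation at the two switching times. A single expansion,
valid for all controls, then serves both to identify the second variation and to
prove the theorem.

Direct estimates of this type have a long history for costs that are smooth in
the state. Second order conditions for bang-bang controls were obtained by
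expansion methods by Milyutin, Osmolovskii and Maurer \cite{MO,OM} and by
Sarychev \cite{Sar}, and were applied to $L^1$ costs by Vossen and Maurer
\cite{VM}. Closest in spirit are the works of Christof and G.~Wachsmuth \cite{CW}
and of D.~and G.~Wachsmuth \cite{WW}, where quadratic growth in $L^1$ is
characterized through weak-$*$ limits of rescaled control variations. Here the
limits are replaced by explicit inequalities.

The individual tools are also known. Lemma~\ref{lem:exact} is an increment
formula of Krotov's type \cite{Krotov}; see \cite{CPSA} for a recent version
based on transport along the reference flow. The lower bound in
Lemma~\ref{lem:excess}(ii) is a standard growth estimate \cite{Fel,CWW}, and
part~(iii) is a case of the bathtub principle \cite[Theorem~1.14]{LL}. The use of
a primitive of the control variation goes back to Goh \cite{Goh}, and
\eqref{eq:finsler} is a form of Finsler's lemma. Each is proved below in a few
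lines, and no result of the cited works is used in the proofs.

\medskip
Section~\ref{sec:problem} contains the problem and the assumptions. The cost is
expanded in Section~\ref{sec:expansion}, and the theorem is proved in
Section~\ref{sec:main}. Section~\ref{sec:example} gives an example. The Appendix,
which the proof does not need, recovers the closed formula of \cite{CP} for the
second variation.

\section{Statement of the Problem and Assumptions}\label{sec:problem}

\subsection{Notations}

Throughout, $M$ is a smooth $n$-dimensional manifold, $\pi\colon T^*M\to M$ is
the canonical projection, $f_0,f_1$ are smooth vector fields and
$\psi\colon M\to\R$ is smooth. We put $F_j(\ell)=\scal{\ell}{f_j(\pi\ell)}$ for
$\ell\in T^*M$. The symbol $L_f$ stands for the Lie derivative along $f$, and
$S_*$ for the differential of a map $S$.

\subsection{Statement of the Problem}

Given $T>0$ and $\wx_0,\wx_f\in M$, the problem is to minimize
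\[
\cJ(u)=\int_0^T|u(t)\,\psi(\xi(t))|\,dt
\]
over measurable controls $u\colon[0,T]\to[-1,1]$, subject to
\begin{equation}\label{eq:system}
\dot\xi=f_0(\xi)+uf_1(\xi),\qquad \xi(0)=\wx_0,\qquad \xi(T)=\wx_f .
\end{equation}
A pair $(\xi,u)$ satisfying \eqref{eq:system} is \emph{admissible}. We fix an
admissible \emph{reference pair} $(\wxi,\wu)$ such that
\[
\wu=\sigma_1\ \text{ on }[0,\wtau_1),\qquad
\wu=0\ \text{ on }(\wtau_1,\wtau_2),\qquad
\wu=\sigma_2\ \text{ on }(\wtau_2,T],
\]
where $0<\wtau_1<\wtau_2<T$ and $\sigma_1,\sigma_2\in\{-1,1\}$. We denote by
$\wS_t$ the flow of $f_0+\wu f_1$ from time $0$, and we set
$s(t)=\operatorname{sgn}\psi(\wxi(t))$.

\begin{definition}
The trajectory $\wxi$ is a \emph{strict strong-local minimizer} if its graph has
a neighborhood $\mathcal U$ in $[0,T]\times M$ such that $\cJ(u)>\cJ(\wu)$
whenever $(\xi,u)$ is admissible, $\xi\neq\wxi$, and the graph of $\xi$ lies in
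$\mathcal U$.
\end{definition}

\subsection{Assumptions}

The assumptions are numbered as in \cite{CP}. The first is weaker than the one
made there, and the other five are the same.

\begin{hypo}\label{A1}
The set of times $t$ with $\wu(t)\ne0$ and $\psi(\wxi(t))=0$ has measure zero.
\end{hypo}

In \cite{CP} the zeros of $\psi\circ\wxi$ are required to be transversal, so that
this set is finite.

\begin{hypo}\label{A2}
$\psi(\wxi(\wtau_i))\neq0$ for $i=1,2$.
\end{hypo}

\begin{hypo}[PMP]\label{A3}
There is a Lipschitz lift $\wla\colon[0,T]\to T^*M$ of $\wxi$ such that, for
a.e.\ $t$, the value $\wu(t)$ maximizes $uF_1(\wla(t))-|u\,\psi(\wxi(t))|$ over
$u\in[-1,1]$ and, in local coordinates,
\begin{equation}\label{eq:adjoint}
\dot{\wla}=-\wla\,D(f_0+\wu f_1)(\wxi)+|\wu|\,s\,d\psi(\wxi).
\end{equation}
\end{hypo}

From now on we write
\[
F(t)=F_1(\wla(t)),\qquad \varphi(t)=|\psi(\wxi(t))|-|F(t)| .
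\]

\begin{hypo}\label{A4}
For every $t\in[0,T]\setminus\{\wtau_1,\wtau_2\}$, the only maximizer is
$\wu(t)$. That is,
\[
\sigma_1F>|\psi(\wxi)|\text{ on }[0,\wtau_1),\quad\
|F|<|\psi(\wxi)|\text{ on }(\wtau_1,\wtau_2),\quad\
\sigma_2F>|\psi(\wxi)|\text{ on }(\wtau_2,T].
\]
\end{hypo}

By continuity, $\sigma_iF(\wtau_i)=|\psi(\wxi(\wtau_i))|>0$. Hence, near
$\wtau_i$, the sign $s$ is constant and $\varphi=s\psi(\wxi)-\sigma_iF$ is the
Hamiltonian of the zero control arc minus that of the adjacent bang arc,
evaluated along $\wla$. By \eqref{eq:adjoint}, $\varphi$ is $C^1$ there, with
$\dot\varphi=sL_{f_0}\psi(\wxi)-\sigma_i\scal{\wla}{[f_0,f_1](\wxi)}$.

\begin{hypo}\label{A5}
$\kappa_1:=\dot\varphi(\wtau_1)>0$ and $\kappa_2:=-\dot\varphi(\wtau_2)>0$.
\end{hypo}

\subsection{The Second Variation}

For small $m=(m_1,m_2)\in\R^2$, let $u^m$ be the control obtained from $\wu$ by
moving the switching times to $\wtau_1+m_1$ and $\wtau_2-m_2$. Let $\xi^m$ be its
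trajectory starting at $\wx_0$. Choose a smooth function $\beta$ with
$d\beta(\wx_f)=-\wla(T)$, and form the Lagrangian
\[
\Lambda(m)=\cJ(u^m)+\beta(\xi^m(T)).
\]
The linearized final constraint is $Am=0$, where
\[
X_t=\wS_{t*}^{-1}f_1\circ\wS_t,\qquad k_i=\sigma_iX_{\wtau_i}(\wx_0),\qquad
Am=m_1k_1+m_2k_2 .
\]
The \emph{second variation} is the quadratic term of $\Lambda$ on $V_0=\ker A$:
\begin{equation}\label{eq:secvar}
J''[m]^2=\lim_{h\to0}\frac{\Lambda(hm)-\Lambda(0)}{h^2},\qquad m\in V_0 .
\end{equation}
Lemma~\ref{lem:secvar} shows that the limit exists and is a quadratic form
independent of $\beta$.

\begin{hypo}\label{A6}
$J''[m]^2>0$ for every $m\in V_0\setminus\{0\}$.
\end{hypo}

\begin{remark}\label{rem:dictionary}
The variables of \cite{CP} are the variations
$\boldsymbol\ep=(m_1,-m_1-m_2,m_2)$ of the lengths of the three arcs. They are
constrained by $\sum_j\ep_jg_j(\wx_0)=0$, where $g_j$ is the pull-back by $\wS_t$
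of the reference vector field on the $j$-th arc. Since $k_1=(g_1-g_2)(\wx_0)$ and
$k_2=(g_3-g_2)(\wx_0)$, this constraint is $Am=0$. For the initial point $\wx_0$,
the cost differentiated in \cite{CP} is $\Lambda$ plus a constant. So
\eqref{eq:secvar} is the form denoted there by $J''[0,\boldsymbol\ep]^2$.
\end{remark}

\section{Expansion of the Cost}\label{sec:expansion}

In this section Assumptions~\ref{A1}--\ref{A5} are in force.

\subsection{An Exact Formula}

Take a chart in which $\wx_0=0$, and a closed ball $B$ centered at $0$ such that
$\wS_t$ is defined near $B$ for all $t\in[0,T]$. On $B$ define
\[
a_t=s(t)\,\psi\circ\wS_t,\qquad
\Phi_t(y)=\scal{\wla(0)}{y}+\int_0^t|\wu(r)|\,a_r(y)\,dr,\qquad
b_t=L_{X_t}\Phi_t .
\]
These functions and $X_t$ are smooth in $y$, with bounds on each derivative that
are uniform in $t$. Moreover, $X_t(0)$, $da_t(0)$ and $db_t(0)$ differ from their
values at $\wtau_i$ by $O(|t-\wtau_i|)$ on $[0,T]$. For $da_t(0)$ this holds
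because $s$ is bounded, and constant near $\wtau_i$; the other two are Lipschitz
in $t$.

Equation \eqref{eq:adjoint} says that the covector $\wla(t)\circ\wS_{t*}$ at $0$
has time derivative $|\wu(t)|\,da_t(0)$. Therefore
\begin{equation}\label{eq:atzero}
d\Phi_t(0)=\wla(t)\circ\wS_{t*},\qquad b_t(0)=F(t),\qquad
a_t(0)=|\psi(\wxi(t))|,\qquad \Phi_T(0)=\cJ(\wu).
\end{equation}

Let $u$ be any control whose trajectory from $\wx_0$ has the form
$\xi(t)=\wS_t(y(t))$ with $y(t)\in B$ for all $t$. We do not yet impose the final
constraint. Set
\[
w=u-\wu,\qquad v=|u|-|\wu|,\qquad \delta=\|w\|_{L^1}.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to constants independent of $u$
and $t$. We have $|v|\le|w|\le2$ and
\begin{equation}\label{eq:y}
\dot y=wX_t(y),\qquad y(0)=0,\qquad\text{hence}\quad |y(t)|\le C\delta .
\end{equation}

\begin{lemma}\label{lem:exact}
We have $\cJ(u)=\Phi_T(y(T))+I+G$, where
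\[
I=\int_0^T\big(v\,a_t(y)-w\,b_t(y)\big)\,dt,\qquad
G=\int_0^T|u|\,\big(|\psi(\xi)|-s\,\psi(\xi)\big)\,dt\ \ge0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:y} and Fubini's theorem,
\[
\int_0^Tw\,b_t(y)\,dt=\int_0^T\scal{d\Phi_t(y)}{\dot y}\,dt
=\Phi_T(y(T))-\int_0^T|\wu|\,a_t(y)\,dt .
\]
Hence $\Phi_T(y(T))+I=\int_0^T|u|\,a_t(y)\,dt=\cJ(u)-G$.
\end{proof}

\subsection{Reduction to the Switching Times}

At $y=0$, the integrand of $I$ is the defect in the maximum condition. We write
\[
e(t)=v(t)\,|\psi(\wxi(t))|-w(t)F(t),\qquad E=\int_0^Te\,dt .
\]
Cut $[0,T]$ at $(\wtau_1+\wtau_2)/2$ into two closed intervals $K_1\ni\wtau_1$
and $K_2\ni\wtau_2$. Define $\mu=(\mu_1,\mu_2)$, $m$ and $P$ by
\[
\mu_i(t)=\int_{K_i\cap[0,t]}v(r)\,dr,\qquad m=\mu(T),\qquad
P(m)=\tfrac12\big(\kappa_1m_1^2+\kappa_2m_2^2\big).
\]
For $u=u^m$, the vector $\mu(T)$ is indeed the parameter $m$.

\begin{lemma}\label{lem:excess}
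The following estimates hold.
\begin{enumerate}
\item[(i)] $|t-\wtau_i|\,|w|+|w-\sigma_iv|\le Ce$ a.e.\ on $K_i$.
\item[(ii)] $\delta^2/C\le E\le C\delta$.
\item[(iii)] For each $\eta\in(0,1)$ there is $\delta_0>0$, independent of $u$,
such that $E\ge(1-\eta)P(m)$ whenever $\delta\le\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the bang arcs $\varphi<0$ and $-1\le v\le0$. On the zero control arc
$\varphi>0$ and $0\le v\le1$. Since $F\wu=|F\wu|$, it follows that
\begin{equation}\label{eq:e}
e=|\varphi v|+\big(|Fu|-Fu\big).
\end{equation}
We also have $e\ge|\varphi w|$. On the zero control arc this is because
$|v|=|w|$, and on the bang arcs because $-wF=|wF|$ and $v\ge-|w|$. Finally, by
Assumptions~\ref{A4} and~\ref{A5},
\begin{equation}\label{eq:ratio}
\frac{|\varphi(t)|}{|t-\wtau_i|}\ \text{ extends to a positive continuous
function on $K_i$, equal to $\kappa_i$ at $\wtau_i$.}
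\end{equation}

(i) By \eqref{eq:ratio}, $|t-\wtau_i||w|\le C|\varphi w|\le Ce$. Outside any
fixed neighborhood of $\wtau_i$, this also bounds $|w-\sigma_iv|\le2|w|$. Near
$\wtau_i$, the function $\sigma_iF$ has a positive lower bound, and \eqref{eq:e}
gives
\[
|w-\sigma_iv|=|u|-\sigma_iu=\big(|Fu|-Fu\big)/|F|\le Ce .
\]

(ii) The upper bound follows from $e\le C|w|$. The times within $\delta/16$ of a
switching time form a set of measure at most $\delta/4$, so they contribute at
most $\delta/2$ to $\int|w|$. Integrating (i) over the other times gives
$CE\ge\delta^2/32$.

(iii) By \eqref{eq:ratio}, for $\delta_0$ small enough,
$|\varphi(t)|\ge(1-\eta)\kappa_i\min\{|t-\wtau_i|,\delta_0\}$ on $K_i$. Put
$q=|m_i|$, so that $q\le\delta\le\delta_0$. The point $\wtau_i$ divides $K_i$
into two intervals on which $v$ has opposite signs. One of them, say $K$,
therefore satisfies $\int_K|v|\ge q$. As $|v|\le1$,
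\[
\int_K\min\{|t-\wtau_i|,q\}\,|v|\,dt
\ \ge\ q\int_K|v|\,dt-\int_0^q(q-r)\,dr\ \ge\ \frac{q^2}{2}.
\]
Thus $\int_{K_i}e\ge\int_K|\varphi v|\ge(1-\eta)\kappa_im_i^2/2$. Now sum over
$i$.
\end{proof}

Next, set $p_i=da_{\wtau_i}(0)-\sigma_i\,db_{\wtau_i}(0)$ and
\[
R(m)=\tfrac12\scal{p_1}{k_1}\,m_1^2+\scal{p_2}{k_1}\,m_1m_2
+\tfrac12\scal{p_2}{k_2}\,m_2^2 .
\]

\begin{lemma}\label{lem:expansion}
We have $y(t)=A\mu(t)+O(E)$ and $I=E+R(m)+O(\delta E)$.
\end{lemma}

\begin{proof}
On $K_i$, Lemma~\ref{lem:excess}(i) allows us to replace $t$ by $\wtau_i$, and
then $w$ by $\sigma_iv$:
\[
wX_t(0)=vk_i+O(e),\qquad v\,da_t(0)-w\,db_t(0)=vp_i+O(e).
\]
The first relation and \eqref{eq:y} give $\dot y=A\dot\mu+O(e+\delta|w|)$.
Integrating and using $\delta^2\le CE$, we get the first claim. The second
relation, Taylor's formula and the first claim give, on $K_i$,
\begin{align*}
v\,a_t(y)-w\,b_t(y)&=e+v\scal{p_i}{y}+O\big(\delta e+\delta^2|w|\big)\\
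&=e+\dot\mu_i\scal{p_i}{A\mu}+O\big(\delta e+E|w|\big).
\end{align*}
Since $A\mu=\mu_1k_1$ on $K_1$ and $A\mu=m_1k_1+\mu_2k_2$ on $K_2$, the middle
term integrates over $[0,T]$ to $R(m)$.
\end{proof}

\subsection{Identification of the Second Variation}

\begin{lemma}\label{lem:secvar}
For $m\in V_0$ we have $J''[m]^2=P(m)+R(m)$.
\end{lemma}

\begin{proof}
Fix $m\in V_0$ and take $u=u^{hm}$ with $h$ small. Then $\delta=O(|h|)$,
$\mu(T)=hm$ and $Fu\ge0$. Also, $|v|$ is the indicator function of two intervals,
the $i$-th of which has length $|hm_i|$ and an endpoint at $\wtau_i$. By
\eqref{eq:e}, \eqref{eq:ratio} and Lemma~\ref{lem:expansion},
\[
E=h^2P(m)+o(h^2),\qquad I=h^2\big(P(m)+R(m)\big)+o(h^2).
\]
Before the first interval and after the second one $A\mu=0$, so $y=O(h^2)$ there.
By \eqref{eq:atzero}, the function $\Phi_T+\beta\circ\wS_T$ has a critical point
at $0$, with value $\Lambda(0)$. Hence Lemma~\ref{lem:exact} gives
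\[
\Lambda(hm)-\Lambda(0)=I+G+O(h^4).
\]
It remains to see that $G=o(h^2)$. For small $h$, the integrand of $G$ vanishes
on a fixed neighborhood of the switching times, by Assumption~\ref{A2}. It also
vanishes on the rest of the zero control arc, where $u=0$. The remaining times
lie in the bang arcs and satisfy $y=O(h^2)$. At these times the integrand is
$O(h^2)$, and it vanishes unless $|\psi(\wxi(t))|\le Ch^2$. By
Assumption~\ref{A1}, the measure of the set of such times tends to $0$ with $h$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the bang-zero-bang reference pair $(\wxi,\wu)$ satisfy
Assumptions~\ref{A1}--\ref{A6}. Then there are $c>0$ and a neighborhood
$\mathcal U$ of the graph of $\wxi$ in $[0,T]\times M$ such that
\[
\cJ(u)\ \ge\ \cJ(\wu)+c\,\|u-\wu\|_{L^1}^2
\]
for every admissible pair $(\xi,u)$ with the graph of $\xi$ in $\mathcal U$. In
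particular, $\wxi$ is a strict strong-local minimizer.
\end{theorem}

\begin{proof}
There is $\eta\in(0,1)$ such that
\begin{equation}\label{eq:finsler}
(1-\eta)^2P(m)+R(m)\ \ge\ -\eta^{-1}|Am|^2\qquad\text{for all }m\in\R^2 .
\end{equation}
Otherwise, as $\eta\to0$, unit vectors violating \eqref{eq:finsler} would
accumulate at a unit vector $m$ with $Am=0$ and $P(m)+R(m)\le0$. This contradicts
Lemma~\ref{lem:secvar} and Assumption~\ref{A6}. Fix such an $\eta$, and let
$\delta_0$ be given by Lemma~\ref{lem:excess}(iii).

For $\rho>0$ smaller than the radius of $B$, the set
$\mathcal U=\{(t,\wS_t(y)):t\in[0,T],\ |y|<\rho\}$ is a neighborhood of the graph
of $\wxi$. The constants below do not depend on $\rho$. Let $(\xi,u)$ be
admissible, with graph in $\mathcal U$. Then $y(T)=0$, so
Lemmas~\ref{lem:exact}, \ref{lem:expansion} and~\ref{lem:excess}(ii) give
\[
\cJ(u)-\cJ(\wu)\ge I,\qquad |Am|^2\le CE^2\le C\delta E .
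\]

If $\delta\le\delta_0$, then $E\ge\eta E+(1-\eta)^2P(m)$. By
Lemma~\ref{lem:expansion} and \eqref{eq:finsler},
\[
I\ \ge\ \eta E+(1-\eta)^2P(m)+R(m)-C\delta E\ \ge\ (\eta-C\delta)E .
\]
So there is $\delta_1>0$, independent of $u$ and $\rho$, such that
$I\ge\eta E/2$ whenever $\delta\le\delta_1$.

If $\delta>\delta_1$, then $\delta\le\delta^2/\delta_1\le CE/\delta_1$. Since
$|y|<\rho$, the definition of $I$ gives
\[
I\ \ge\ E-C\rho\,\delta\ \ge\ (1-C\rho/\delta_1)E .
\]
We fix $\rho$ so small that the last factor is at least $\eta/2$.

In both cases $\cJ(u)-\cJ(\wu)\ge\eta E/2\ge c\,\delta^2$, by
Lemma~\ref{lem:excess}(ii). Finally, $\xi\ne\wxi$ implies $\delta>0$, by
\eqref{eq:y}.
\end{proof}

\section{An Example}\label{sec:example}

This example shows that Theorem~\ref{thm:main} covers extremals excluded in
\cite{CP}, and that Assumption~\ref{A4} cannot be restricted to $t\in(0,T)$. On
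$M=\R^2$ consider
\[
\dot x_1=1,\qquad \dot x_2=u,\qquad
\psi(x)=1-\sin x_1-(x_1-x_2)^2\chi(x_2),
\]
where $\chi\ge0$ is smooth and supported in $(0,1)$, with $\int\chi=2$. For
$\theta\in[0,1)$ take $\wx_0=(\theta,\theta)$, $\wx_f=(5\pi/2,3\pi/2)$ and
$T=5\pi/2-\theta$. Let $\wu=0$ while $\pi<x_1<2\pi$, and $\wu=1$ otherwise.

The term containing $\chi$ vanishes along $\wxi$, and so does its differential.
Hence \eqref{eq:adjoint} has a solution with $F\equiv1$, for which
$\varphi=-\sin x_1$ and $\kappa_1=\kappa_2=1$. Here $V_0=\{m_1+m_2=0\}$. For
small $m\in V_0$, direct integration gives $\Lambda(m)-\Lambda(0)=2-2\cos m_1$,
so that $J''[m]^2=m_1^2$.

If $\theta>0$, Assumptions~\ref{A1}--\ref{A6} hold. So $\wxi$ is a strict
strong-local minimizer, although $\psi\circ\wxi$ has a double zero at $x_1=\pi/2$
in the first bang arc.

If $\theta=0$, the only hypothesis that fails is the strict inequality of
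Assumption~\ref{A4} at $t=0$. For small $h>0$, set $u=0$ on $[0,h)$ and move the
first bang arc to $[h,\pi+h]$. The new pair is admissible, and the cost changes
by $2-2\cos h-2h^2<0$. So $\wxi$ is not a strong-local minimizer.

\section{Conclusions}

For normal, regular bang-zero-bang extremals with fixed time and endpoints, the
sufficient conditions of \cite{CP} follow from the expansion
$I=E+R(m)+O(\delta E)$ and two elementary lower bounds on $E$. Strictness and
quadratic growth come from the same inequality as optimality. The zeros of the
weight never have to be located: it is enough that they avoid the switching
times and form a null set in the bang arcs. Singular arcs are not covered, since
the estimates rely on \eqref{eq:ratio}; for these see \cite{CP20}.

\appendix
\section{The Closed Formula for the Second Variation}

For comparison only, we evaluate \eqref{eq:secvar} when the zeros of
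$\psi\circ\wxi$ are transversal. Let $m\in V_0$, and keep the notation of
Remark~\ref{rem:dictionary}. Extend $\wu$ and $s$ to $t\ge T$ by their left
limits at $T$. Put $\wh\psi_t=\psi\circ\wS_t$, $\wh\beta=\beta\circ\wS_T$,
$Y=\ep_1g_1+\ep_2g_2$ and $z_h=\exp(h\ep_2g_2)\circ\exp(h\ep_1g_1)(\wx_0)$. Then
\[
\Lambda(hm)=\int_0^{\wtau_1+h\ep_1}\!\big|\psi(\exp(tg_1)(\wx_0))\big|\,dt
+\int_{\wtau_2}^{T+h\ep_3}\!\big|\wh\psi_t(z_h)\big|\,dt
+\wh\beta\big(\exp(h\ep_3g_3)(z_h)\big).
\]
Let $Z$ be the set of zeros of $\psi\circ\wxi$ in $(\wtau_2,T)$. Since
$Y(\wx_0)=-\ep_3g_3(\wx_0)$, each $r\in Z$ gives a zero of
$t\mapsto\wh\psi_t(z_h)$ at $r+h\ep_3+O(h^2)$. Replacing $|\wh\psi_t(z_h)|$ by
$s(t)\wh\psi_t(z_h)$ therefore lowers the second integral by
$h^2\ep_3^2\sum_{r\in Z}|L_{g_3}\wh\psi_r(\wx_0)|+o(h^2)$. A zero at $T$ moves
with the upper limit of integration and contributes only $o(h^2)$. What remains
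is smooth in $h$, and Taylor's formula yields, with all functions evaluated at
$\wx_0$,
\begin{align*}
J''[m]^2={}&\frac{\ep_1^2}{2}\,s(\wtau_1)L_{g_1}\wh\psi_{\wtau_1}
-\frac{\ep_3^2}{2}\,s(T^-)L_{g_3}\wh\psi_T
+\ep_3^2\sum_{r\in Z}\big|L_{g_3}\wh\psi_r\big|\\
&+\frac12\int_{\wtau_2}^Ts(t)\big(L_Y^2+\ep_1\ep_2L_{[g_1,g_2]}\big)\wh\psi_t\,dt
+\frac12\sum_{i<j}\ep_i\ep_jL_{[g_i,g_j]}\wh\beta .
\end{align*}
This is the formula displayed after Assumption~6 in \cite{CP}, except that the
arXiv text omits the sign $s(T^-)$ in the second term. The omission is a
misprint: the problem and all the other terms are unchanged when $\psi$ is
replaced by $-\psi$.

\end{document}
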